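# Optimal Detection in Latent Spaces: A Neyman–Pearson Lemma for Learned Detectors

Claude

*Autonomous unpublished manuscript*

## Abstract

When the covariance of a $p$-dimensional Gaussian null is learned from $n\asymp p$ samples, the likelihood ratio is unavailable, and existing analyses compare detectors within a chosen family. We solve the Neyman–Pearson problem over all learned detectors, on the exponential scale. A single decision statistic, which needs no tuning and no spectrum estimation, minimizes the miss probability up to a factor $e^{o(p)}$, simultaneously against every alternative with a suitably Lipschitz log-density. Its competitors may know everything about the problem except its orientation. For a shift in mean, with or without training data from the alternative, we identify the optimal rate as the value of a convex variational problem. This rate is monotone in $p/n$. It falls short of the known-covariance rate by an amount of order $\sqrt{\mathsf{SNR}}$ at high SNR, with an explicit leading constant. Although the true log-likelihood ratio is linear, every learned linear detector is strictly suboptimal and loses a fixed fraction of the SNR, unless the signal is concentrated on a single eigenvalue.

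## 1 Introduction

Detectors are often trained on embeddings whose dimension $p$ is comparable to the number $n$ of training samples. The covariance then cannot be estimated consistently, so the test prescribed by the Neyman–Pearson lemma is out of reach even for Gaussian data. Chenchene, Baslamisli and Braca [3] analyzed two substitutes, the linear statistic $\hat s^T(\hat\Sigma+\lambda I)^{-1}x$ and the quadratic statistic $x^T(\hat\Sigma+\lambda I)^{-1}x$. They computed the exponential error rate of the first, bounded that of the second, and found double and multiple descent in the shape parameter $\gamma=p/n$.

Related work also stays within a family of statistics. Dobriban and Wager [6] treat ridge discriminants. Lolas [13] and Robinson, Malinas and Hero [19] optimize the eigenvalue shrinkage in a linear statistic, and Robinson and Latimer [18] do so in a quadratic one. Classical information theory gives a stronger kind of answer. Hoeffding's test [9] is exponentially optimal among all tests and against all alternatives, and Gutman [8] proved a counterpart with training data. These results need many observations from a fixed alphabet, whereas here there is one observation and its dimension grows with the training set. We therefore ask:

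> *Is there a best learned detector in high dimensions, and what must it know about the alternative?*

We show that there is one, and that it needs no model of the alternative. It accepts the null when both statistics of [3] take their typical null values along an interval of regularization parameters. No other use of the training data improves the error rate.

This makes it possible to separate the cost of learning from the cost of a particular design:

> *How much error rate is lost by having to learn the covariance, and can a linear statistic attain the optimum?*

We compute the loss exactly. The optimal rate has no double descent, and outside one degenerate case no linear statistic attains it, however it is trained.

### 1.1 Problem formulation

**Training and test data.** Given $x\in\mathbb R^p$, we test
$$\mathcal H_0:\ x\sim P_0=\mathcal N(0,\Sigma),\qquad \mathcal H_1:\ x\sim P_1 .$$
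The training set has $n$ independent labelled samples, and $p/n\to\gamma\in(0,\infty)$.

* In the *two-class* case, $n_0$ samples come from $P_0$ and $n_1$ from $\mathcal N(\mathsf s,\Sigma)$, with $n_0/n$ and $n_1/n$ bounded away from zero.
* In the *one-class* case, all samples come from $P_0$, and we put $\mathsf s=0$.

The model of [3] is $P_1=\mathcal N(s,\Sigma)$, with $\mathsf s=s$ or $\mathsf s=0$. We also allow $P_1$ to be unrelated to the training data. Let $X\in\mathbb R^{p\times n}$ contain the training samples minus their true means, and set $S:=XX^T/n$.

**Competing detectors.** A *detector* is any jointly measurable rule that assigns to $X$ a region $A\subset\mathbb R^p$ on which $\mathcal H_0$ is accepted. The rule may depend on $\mathsf s$, $\Sigma$ and $P_1$. To prevent it from hard-coding the likelihood ratio, we hide the orientation. A matrix $O$ is drawn uniformly from the orthogonal matrices that fix $\mathsf s$, and all training and test data are multiplied by $O$. The true laws are then the rotated laws $P_0^O,P_1^O$, and the true covariance is $\Sigma_O=O\Sigma O^T$. As in [3], errors are conditional on the training set:
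$$P_{FA}(A):=1-P_0^O(A),\qquad P_{MD}(A):=P_1^O(A).$$
The symbol $\mathbb P$ refers to the randomness of $(O,X)$.

If the detector is rotation equivariant, the law of its errors does not depend on $O$, so our results hold for each fixed orientation. This covers discriminant analysis with spectral shrinkage, ridge logistic regression, and support vector machines with linear or radial kernels.

### 1.2 Contributions

1. **A universally optimal detector.** Theorem 2.1 shows that one explicit detector is exponentially optimal among all detectors, against every regular alternative, Gaussian or not.
2. **The optimal rate.** Theorem 3.1 gives the Chernoff–Stein exponent for a shift in mean with learned covariance. Theorem 3.2 gives the cost of learning in closed form, up to a logarithmic term.
3. **Suboptimality of linear detectors.** Theorem 4.1 shows that every detector with a half-space acceptance region has a strictly smaller rate, outside one degenerate case.

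### 1.3 Assumptions and definitions

We use the hypotheses of [3]. Write $(\xi_i,v_i)$ for the eigenpairs of $\Sigma$.

**Assumption 1.**

* **A1)** $aI\preceq\Sigma\preceq bI$ for fixed $0<a\le b$, and the spectral measure $H_p$ of $\Sigma$ converges weakly to $H$.
* **A2)** Each signal $\theta$ under consideration ($\mathsf s$ in the two-class case, and $s$ in Sections 3 and 4) satisfies $\frac1p\sum_i(v_i^T\theta)^2\delta_{\xi_i}\rightharpoonup\rho\,dH$ for some nonzero $\rho\in L^1(H)$.

In the notation of [3], $\rho(\xi)=\xi\,\mathsf{dSNR}(\xi)$ and $\mathsf{SNR}=\int\xi^{-1}\rho\,dH$.

**Definition 1.1 (Regular alternatives).** A sequence $P_1$ is *regular* if, on the shell $\{ap/2\le\|x\|^2\le 2bp\}$, it has a positive density whose logarithm is $\Lambda\sqrt p$-Lipschitz, with $\Lambda$ independent of $p$.

The factor $\sqrt p$ is the natural scale: it is the size of the gradient of $\log P_0$ on the shell. Every $\mathcal N(s,\Sigma_1)$ with $\|s\|=O(\sqrt p)$ and $\|\Sigma_1^{-1}\|=O(1)$ is regular. So is every mixture of such laws with uniform bounds, in particular an arbitrary random signal of norm $O(\sqrt p)$ in independent standard Gaussian noise. Independent Laplace or logistic coordinates give further examples.

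**Random matrix theory.** The spectral measure of $S$ converges to a law $F$. By Silverstein and Choi [21], $F(\{0\})=(1-1/\gamma)_+$, and $F$ has a continuous density on $(0,\infty)$. Let $\mathcal U$ be the open set where this density is positive, and let $\varphi$ be the companion Stieltjes transform. For $t\in\mathcal U$, the boundary value $\kappa_t:=1/\varphi(t+i0)$ is not real and solves
$$\kappa_t+t=\gamma\int\frac{\kappa_t\,\xi}{\xi+\kappa_t}\,dH(\xi).\tag{1}$$
If $\gamma>1$, let $\kappa_0>0$ solve (1) at $t=0$. Following Ledoit and Péché [11], define probability measures
$$dH^t(\xi)\propto\frac{\xi\,dH(\xi)}{|\xi+\kappa_t|^2}\quad(t\in\mathcal U),\qquad dH^0(\xi)\propto\frac{dH(\xi)}{\xi+\kappa_0}.$$
They describe how a sample eigenvector with eigenvalue $t$ spreads over the population spectrum. The null variance along that eigenvector is $\mathfrak d(t):=\int\xi\,dH^t\in[a,b]$.

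Let $\boldsymbol\Sigma$ and $\mathbf W$ be free elements of a $C^*$-algebra with a faithful trace $\tau$. Their laws are $H$ and the Marchenko–Pastur law of ratio $\gamma$, respectively. Put $\mathbf S:=\boldsymbol\Sigma^{1/2}\mathbf W\boldsymbol\Sigma^{1/2}$. The value of $\tau$ on a polynomial in $(\boldsymbol\Sigma,\mathbf S)$ is the limit of the normalized trace of the same polynomial in $(\Sigma,S)$.

## 2 Universal decision statistic

Hold out $n_*+1$ null training samples $y_0,\dots,y_{n_*}$, where $n_*=\lfloor\sqrt p\rfloor$. Let $\hat s$ be the sample mean of the second class, with $\hat s=0$ in the one-class case. Let $\hat\Sigma$ be $1/n$ times the sum of the outer products of the remaining samples, after subtracting $\hat s$ from those of the second class. With $\hat\Sigma_\lambda:=\hat\Sigma+\lambda I$, define
$$\hat T_*(x):=\int_1^2\Big(\big|x^T\hat\Sigma_\lambda^{-1}x-y_0^T\hat\Sigma_\lambda^{-1}y_0\big|+\big|\hat s^T\hat\Sigma_\lambda^{-1}x\big|\Big)\,d\lambda .\tag{2}$$
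For $\alpha\in(0,1)$, let $\hat T_\alpha$ be the $\lceil(1-\alpha)(n_*+1)\rceil$-th smallest of $\hat T_*(y_1),\dots,\hat T_*(y_{n_*}),+\infty$. Our detector is
$$A_*:=\{x:\hat T_*(x)\le\hat T_\alpha\}.$$
The threshold is the split conformal one [22]. Several ridge parameters were combined in a Hotelling test in [12]. Any other nondegenerate compact interval in $(0,\infty)$ could replace $[1,2]$.

**Theorem 2.1.** *Suppose that Assumption 1 holds.*

1. *We have $\mathbb E\,P_{FA}(A_*)\le\alpha$ and $P_{FA}(A_*)\le\alpha+o_{\mathbb P}(1)$.*
2. *For every regular alternative, every sequence of detectors $A$, every $\alpha'<1$ and every $\varepsilon>0$,*
$$\mathbb P\Big[P_{FA}(A)\le\alpha'\ \text{ and }\ P_{MD}(A)<e^{-\varepsilon p}\,P_{MD}(A_*)\Big]\longrightarrow0 .$$

The competitor may be tailored to $P_1$ and may have a false-alarm probability of $0.99$. No condition on spectral edges or outliers is imposed, and $\gamma=1$ is allowed.

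**Idea of the proof.** Split the spectrum of $S$ into narrow bands. The statistic (2) forces $x$ to have the null energy in each band, and to be nearly orthogonal there to the projection of $\mathsf s$. Such points lie near a product of spheres, and we must show that the position on these spheres is useless to a learner.

Any two positions are related by one reflection per band. We prove that $\Sigma_O^{-1}$, compressed to a narrow band, is close to a scalar *in operator norm*. It follows that these reflections change the likelihood of the whole training set by a factor of at most $e^{\delta p}$, with $\delta$ arbitrarily small. Under either hypothesis, the learner thus sees a nearly uniform position. A transport inequality turns this into a bound for each detector. Appendix B gives the details.

## 3 Optimal rate for a shift in mean

From now on $P_1=\mathcal N(s,\Sigma)$, and $\mathsf s=s$ in the two-class case. Isolated eigenvalues can affect the large deviations of quadratic forms. To express the rate through $H$ and $\rho$ alone, we exclude them, in the spirit of the no-outlier condition in [3].

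**Assumption 2.** $\max_i\operatorname{dist}(\xi_i,\operatorname{supp}H)\to0$.

For continuous $f,g:\mathbb R\to\mathbb R$, put $\mathbf B_f:=\boldsymbol\Sigma^{-1}+f(\mathbf S)$. Call $(f,g)$ *admissible* if $\mathbf B_f$ is positive and invertible and, in the one-class case, $g=0$. Define
$$\mathcal L(f,g):=\tfrac12\,\tau\big[\boldsymbol\Sigma f(\mathbf S)-\log\boldsymbol\Sigma-\log\mathbf B_f\big]+\tfrac12\,\tau\big[\rho(\boldsymbol\Sigma)\,\mathbf B_{-g}\mathbf B_f^{-1}\mathbf B_{-g}\big],$$
$$L_\gamma:=\inf_{(f,g)\text{ admissible}}\mathcal L(f,g),\qquad R^*_\gamma:=\tfrac12\mathsf{SNR}-L_\gamma .\tag{3}$$
The functional $\mathcal L$ is convex and nonnegative. Since $\mathsf{SNR}/2$ is the rate for known $\Sigma$, the number $L_\gamma$ is the cost of learning.

**Theorem 3.1.** *Suppose that Assumptions 1 and 2 hold. Then*
$$-\tfrac1p\log P_{MD}(A_*)\longrightarrow R^*_\gamma\quad\text{in probability.}$$
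*For every sequence of detectors, every $\alpha'<1$ and every $\varepsilon>0$,*
$$\mathbb P\big[P_{FA}(A)\le\alpha',\ P_{MD}(A)<e^{-p(R_\gamma^*+\varepsilon)}\big]\longrightarrow0 .$$
*In particular, $\gamma\mapsto R^*_\gamma$ is non-increasing.*

Restricting (3) to $f=0$ and $g(t)\propto(t+\lambda)^{-1}$ recovers the linear rate $R_{\gamma,\lambda}$ of [3]. The multiple descent found there is thus a property of the ridge statistic and disappears at the optimum.

**Insights and properties.** Define
$$\mathfrak v(t):=\min_{c}\int(\xi^{-1}-c)^2\rho(\xi)\,dH^t(\xi),\qquad \mathsf c_\gamma:=\int\sqrt{\mathfrak d(t)\,\mathfrak v(t)}\,dF(t).$$
The minimum is over $c\in\mathbb R$ in the two-class case, and $c=0$ in the one-class case.

**Theorem 3.2.** *Under Assumptions 1 and 2,*
$$\sup_{0\le\vartheta<1}\Big\{\vartheta\,\mathsf c_\gamma-\frac{\vartheta^2}{2}\Big(\frac ba-1\Big)+\frac12\log(1-\vartheta^2)\Big\}\ \le\ L_\gamma\ \le\ \mathsf c_\gamma\ \le\ \sqrt{\tfrac ba\,\mathsf{SNR}} .\tag{4}$$
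*Consequently,*
$$0\le\mathsf c_\gamma-L_\gamma\le\tfrac12\log(1+\mathsf c_\gamma)+b/a .$$
*In the two-class case, $L_\gamma=0$ if and only if $\rho\,dH$ is a point mass.*

Multiplying $s$ by $\zeta>0$ multiplies $\mathsf{SNR}$ by $\zeta^2$ and $\mathsf c_\gamma$ by $\zeta$. The optimal rate for a strong signal $\zeta s$ is therefore
$$\tfrac12\zeta^2\,\mathsf{SNR}-\zeta\,\mathsf c_\gamma+O(\log\zeta),\qquad\zeta\to\infty .$$

## 4 Linear decision statistics

Call a detector *linear* if its acceptance region is always a half-space. The normal vector and the offset may depend on the training set in any way.

**Theorem 4.1.** *Consider the two-class case under Assumptions 1 and 2, and suppose that $\rho\,dH$ is not a point mass. There is a constant $L_\gamma^{\rm lin}$ satisfying*
$$L_\gamma^{\rm lin}>L_\gamma\qquad\text{and}\qquad L_\gamma^{\rm lin}\ge\frac{a}{2b}\,\mathsf c_\gamma^2$$
*such that, for every sequence of linear detectors, every $\alpha'<1$ and every $\varepsilon>0$,*
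$$\mathbb P\big[P_{FA}(A)\le\alpha',\ P_{MD}(A)<e^{-p(\mathsf{SNR}/2-L_\gamma^{\rm lin}+\varepsilon)}\big]\longrightarrow0 .$$

Linear detectors are thus suboptimal at every $\gamma$ and every signal strength. Their loss grows like $\zeta^2$, while the unavoidable loss grows like $\zeta$.

The reason is that a typical miss of the linear detector with weights $w$ is null noise plus the residual $s-u\Sigma w$, where $u=w^Ts/w^T\Sigma w$. This residual vanishes for the exact weights $\Sigma^{-1}s$. For learned weights it has norm of order $\sqrt p$, and a quadratic statistic detects it. Quadratic corrections are familiar from Kelly's generalized likelihood ratio test [10]. Theorem 4.1 shows that some nonlinearity is necessary.

**Limitations.** The optimality statements assume a Gaussian null, although part 1 of Theorem 2.1 holds for any null law. We do not quantify the $o(p)$ terms, so the choice of interval in (2) may matter at finite $p$. We do not cover training classes with different covariances, nor miss probabilities averaged over the training set.

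## 5 Conclusions

At a fixed false-alarm level, the two ridge statistics of [3], used jointly along a regularization path, contain everything that a learner can exploit on the exponential scale. This gives a universally optimal detector and the exact cost of learning the covariance. We leave open the trade-off when both errors decay exponentially. There the dominant errors may concentrate at a spectral edge, where our band argument does not apply.

# Supplementary Material

## A Preliminaries

### A.1 Notation

We write $M_\lambda=M+\lambda I$. The abbreviation w.h.p. means "with probability tending to one". Limits of random quantities are in probability. Orthogonally invariant functions of the data and the true parameters have laws that do not depend on $O$. We therefore take $O=I$, except where an arbitrary detector appears (Appendix B.3 and the proof of Theorem 4.1).

### A.2 Random matrix theory

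Put $K:=b(2+\sqrt\gamma)^2$. By the Bai–Yin bounds [2], w.h.p. $\|S\|\le K$. If $\gamma>1$, then w.h.p. the nonzero eigenvalues of $S$ also exceed a fixed positive constant.

**Overlaps.** For $h\in L^1(H)$ and bounded Borel $f$, the Ledoit–Péché formula [11] reads
$$\tau\big[h(\boldsymbol\Sigma)f(\mathbf S)\big]=\int f(t)\int h\,dH^t\,dF(t).\tag{5}$$
It holds for every $\gamma$. Indeed, for bounded $h$, the left side integrates $f$ against a measure dominated by $\|h\|_\infty F$. By [11], this measure has Stieltjes transform $-\frac\kappa z\int\frac{h}{\xi+\kappa}dH$, where $\kappa=1/\varphi(z)$. Its density on $\mathcal U$ is therefore $\frac{|\operatorname{Im}\kappa_t|}{\pi t}\int\frac{h\,\xi}{|\xi+\kappa_t|^2}dH$, and for $\gamma>1$ its atom at zero is $\int\frac{h\kappa_0}{\xi+\kappa_0}dH$. Dividing by the case $h=1$ gives (5). Monotone convergence extends it to $L^1(H)$.

**Strong freeness.** We use the following result of Fan, Sun and Wang [7, Section 4.2].

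**Theorem A.1.** *Let $G$ be an $N\times N$ GOE matrix, let $D$ be a finite family of deterministic matrices with bounded norms, and let $Y$ be a self-adjoint $*$-polynomial. For every $\delta>0$, almost surely for large $N$, the spectrum of $Y(G,D)$ lies in the $\delta$-neighborhood of the spectrum of $Y(\mathbf x,D)$, where $\mathbf x$ is semicircular and free from $D$. If the normalized traces and norms of all polynomials in $D$ converge to those of a family $\mathbf d$, then the same holds for $(G,D)$ and the free family $(\mathbf x,\mathbf d)$.*

Take $N=p+n$, and let $\Pi$ be the projection on the first $p$ coordinates. The white Wishart matrix $\Sigma^{-1/2}S\Sigma^{-1/2}$ is distributed as the nonzero block of $\frac Nn\Pi G(I-\Pi)G\Pi$. Its free counterpart has the Marchenko–Pastur law of ratio $p/n$ and is free from $\Sigma$ in the compressed algebra [15, Lectures 12 and 14].

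Let $(\boldsymbol\Sigma_p,\mathbf S_p)$ be the free pair of Section 1.3 with parameters $(H_p,p/n)$. For a self-adjoint polynomial $Y$ in $\Sigma^{\pm1}$ and $S$, Theorem A.1 gives two consequences.

* **(S1)** If $Y(\boldsymbol\Sigma_p,\mathbf S_p)\succeq0$ for all large $p$, then for each $\delta>0$, w.h.p. $Y(\Sigma,S)\succeq-\delta I$.
* **(S2)** Under Assumption 2, $\|Y(\Sigma,S)\|\to\|Y(\boldsymbol\Sigma,\mathbf S)\|$. In particular, if $Y(\boldsymbol\Sigma,\mathbf S)$ is positive and invertible, then w.h.p. the spectrum of $Y(\Sigma,S)$ lies in a fixed compact subset of $(0,\infty)$.

**Lemma A.2.** *If $\theta$ satisfies A2, then $\frac1p\theta^TY(\Sigma,S)\theta\to\tau[\rho(\boldsymbol\Sigma)Y(\boldsymbol\Sigma,\mathbf S)]$ for every real polynomial $Y$.*

*Proof.* Cover $[a,b]$ by finitely many disjoint intervals $J_k$ of length at most $\varepsilon$ whose endpoints are not atoms of $H$. Round the eigenvalues of $\Sigma$ in each $J_k$ to one value, keeping the white Wishart matrix fixed. This changes $Y$ by $O(\varepsilon)$ in norm, on both sides.

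Let $\Pi_k=1_{J_k}(\Sigma)$. The law of the rounded $Y$ is invariant under independent rotations of the ranges of the $\Pi_k$. Also, $\|\Pi_k\theta\|^2=o(p)$ if $H(J_k)=0$. Concentration on spheres gives
$$\frac1p\theta^TY\theta=\sum_{k:\,H(J_k)>0}\frac{\|\Pi_k\theta\|^2}{\operatorname{tr}\Pi_k}\cdot\frac1p\operatorname{tr}(\Pi_kY)+o_{\mathbb P}(1).$$
By asymptotic freeness this converges to $\tau[\rho_\varepsilon(\boldsymbol\Sigma)Y]$, where $\rho_\varepsilon$ is the $H$-average of $\rho$ on each $J_k$. Finally, $\rho_\varepsilon\to\rho$ in $L^1(H)$ as $\varepsilon\to0$. ∎

By uniform approximation, trace limits and Lemma A.2 extend to continuous functions of $\Sigma$ and of $S$. Under Assumption 2, (S2) extends them to inverses and logarithms of positive invertible expressions.

### A.3 Transport inequality

Let $\sigma$ be the uniform law on a product of spheres of radii $r_j$ in $\mathbb R^{d_j}$, with $d_j\ge3$. Its Ricci curvature is at least $k=\min_j(d_j-2)/r_j^2$. The Bakry–Émery criterion and the Otto–Villani theorem [16] give, for every probability measure $Q$ on this product,
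$$W_1(Q,\sigma)^2\le\frac2k\,\mathrm{KL}(Q\,\|\,\sigma).\tag{6}$$
Here $W_1$ is the Wasserstein distance for the Euclidean metric.

## B Missing proofs of Section 2

### B.1 The typical set

Let $d\mu=\mathfrak d\,dF$, so that $\int f\,d\mu=\tau[\boldsymbol\Sigma f(\mathbf S)]$ and $\mu(\mathbb R)\in[a,b]$. For $M\succeq0$, put
$$\Delta_M(x):=\int_1^2\Big(\Big|\frac1px^TM_\lambda^{-1}x-\int\frac{d\mu(t)}{t+\lambda}\Big|+\frac1p\big|\mathsf s^TM_\lambda^{-1}x\big|\Big)d\lambda,\qquad\mathcal T_\eta:=\{\Delta_S\le\eta\}.$$
If $\|M\|\le K$, then
$$\|x\|^2\le(K+2)\big(b+\Delta_M(x)\big)\,p.\tag{7}$$

**Lemma B.1.** *On the event $\|S\|\le K$, consider the condition*
$$\Big|\frac1px^Tf(S)x-\int f\,d\mu\Big|+\frac1p\big|\mathsf s^Tf(S)x\big|\le\varepsilon .\tag{8}$$

1. *For each continuous $f$ and each $\varepsilon>0$, there is $\eta>0$, independent of $p$ and $S$, such that (8) holds on $\mathcal T_\eta$.*
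2. *For each $\eta>0$, there are $\varepsilon>0$ and finitely many continuous functions such that (8) for all of them implies $x\in\mathcal T_\eta$.*

*Moreover, $P_0(\mathcal T_\eta)\to1$ for each $\eta>0$.*

*Proof.* The two forms in (8) are integrals of $f$ against two measures on $[0,K]$. Along any sequence with $\Delta_S(x)\to0$, these measures have bounded total variation by (7). Their weak limit points have the same Stieltjes transforms as $\mu$ and $0$ on an interval, so by analyticity they equal $\mu$ and $0$. This proves part 1.

For part 2, use $f=1$ to bound $\|x\|^2/p$. The integrand of $\Delta_S$ is then uniformly Lipschitz in $\lambda$, so a finite grid of functions $(t+\lambda)^{-1}$ suffices.

Under $P_0$, the means of the two forms tend to $\int f\,d\mu$ and $0$, and their variances are $O(1/p)$. The last claim follows from part 2 and Chebyshev's inequality. ∎

**Lemma B.2.** *For every sequence $P_1$ and every $\eta>0$, w.h.p. $P_{MD}(A_*)\le2P_1(\mathcal T_\eta)$.*

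*Proof.* We have $S=\hat\Sigma+ZZ^T/n$. The columns of $Z$ are the held-out samples and, in the two-class case, $\sqrt{n_1}(\hat s-\mathsf s)$. They are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\hat\Sigma$. The Woodbury identity gives
$$0\preceq N_\lambda:=\hat\Sigma_\lambda^{-1}-S_\lambda^{-1}\preceq\tfrac1n\hat\Sigma_\lambda^{-1}ZZ^T\hat\Sigma_\lambda^{-1}.$$
Hence $\mathbb E[x^TN_\lambda x\mid\hat\Sigma]\le b(n_*+2)\|x\|^2/n$ for fixed $x$ and $\lambda\ge1$. Since $2|\mathsf s^TN_\lambda x|\le x^TN_\lambda x+\mathsf s^TN_\lambda\mathsf s$, there is a constant $C$ with
$$\mathbb E\big[\,|\Delta_S(x)-\Delta_{\hat\Sigma}(x)|\ \big|\ \hat\Sigma\,\big]\le Cp^{-3/2}(\|x\|^2+p).\tag{9}$$

By (9) and Lemma B.1, $\Delta_{\hat\Sigma}(y)\to0$ for a fresh $y\sim P_0$. Each pair $(\hat\Sigma,y_i)$ has the same law as $(\hat\Sigma,y)$. Also,
$$\big|\tfrac1p\hat T_*(x)-\Delta_{\hat\Sigma}(x)\big|\le\Delta_{\hat\Sigma}(y_0)+\tfrac1p\|\hat s-\mathsf s\|\,\|x\|,\qquad\|\hat s-\mathsf s\|=O_{\mathbb P}(1).\tag{10}$$
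So the expected fraction of indices $i$ with $\hat T_*(y_i)>\varepsilon p$ tends to zero for each $\varepsilon>0$. Since $\alpha>0$, we get $\hat T_\alpha=o_{\mathbb P}(p)$.

When $\|\hat\Sigma\|\le K$, every $x\in A_*$ satisfies $\|x\|^2\le(K+2)(\hat T_\alpha+\|y_0\|^2)$. Thus (10) shows that w.h.p.
$$A_*\subset\mathcal T':=\{\Delta_{\hat\Sigma}\le\eta/2\}.$$
The set $\mathcal T'$ depends on the data only through $\hat\Sigma$. On the event $\|\hat\Sigma\|\le K$, the bounds (7) and (9), Markov's inequality and Fubini's theorem give
$$\mathbb E[P_1(\mathcal T'\setminus\mathcal T_\eta)\mid\hat\Sigma]\le o(1)\,P_1(\mathcal T').$$
Therefore w.h.p. $P_1(\mathcal T')\le2P_1(\mathcal T_\eta)$. ∎

### B.2 The precision matrix on a narrow band

Formula (5) describes averages over sample eigenvectors. Eigenstate thermalization [4, 5] describes individual eigenvectors in related ensembles. We need control of every vector in a band whose dimension is proportional to $p$.

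**Lemma B.3.** *Let $t\in\mathcal U$, $c_t:=\int\xi^{-1}dH^t$ and $\delta>0$. There is an open interval $J\ni t$ such that w.h.p.*
$$\big\|1_J(S)\,(\Sigma^{-1}-c_tI)\,1_J(S)\big\|\le\delta .$$

*Proof.* **Step 1: a model for the free pair.** We use the standard Fock space construction; see [15, 20]. On $\bigoplus_{k\ge1}L^2(H_p;\mathbb C)^{\otimes k}$, let $\boldsymbol\Sigma$ multiply the first factor by $\xi$, and let $\ell z=1\otimes z$. Then $\ell^*$ vanishes on the first summand, and
$$\ell^*h(\boldsymbol\Sigma)\ell=\Big(\int h\,dH_p\Big)I.\tag{11}$$

In the state given by the vector $1\in L^2(H_p)$, the operator $\ell$ is $*$-free from $\boldsymbol\Sigma$. Indeed, consider an alternating product of centered functions of $\boldsymbol\Sigma$ and of monomials $\ell^i\ell^{*j}$ with $i+j>0$. If its first monomial starts with $\ell$, or its last one ends with $\ell^*$, its expectation is zero. Otherwise it contains a factor (11) with $h$ centered, and it vanishes.

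With $\gamma_p=p/n$, the operator $(1+\sqrt{\gamma_p}\,\ell)(1+\sqrt{\gamma_p}\,\ell^*)$ acts on the vectors $\ell^k1$ as the Jacobi matrix of the Marchenko–Pastur law. Hence $(\boldsymbol\Sigma_p,\mathbf S_p)$ is the restriction to a reducing subspace of $\boldsymbol\Sigma$ and
$$\mathbf S=\boldsymbol\Sigma^{1/2}(1+\sqrt{\gamma_p}\,\ell)(1+\sqrt{\gamma_p}\,\ell^*)\boldsymbol\Sigma^{1/2}.$$
In this proof, $\boldsymbol\Sigma$ and $\mathbf S$ denote these $p$-dependent operators.

**Step 2: approximate eigenvectors.** Along some sequence $p\to\infty$, let $v$ be unit vectors with $\|(\mathbf S-t)v\|\to0$. We claim that $\langle v,\boldsymbol\Sigma^{-1}v\rangle\to c_t$.

Write $\approx$ for equality up to $o(1)$. All vectors below are bounded, so we may replace $\gamma_p$ by $\gamma$, and $H_p$ by $H$ in (11) for continuous $h$. Put $\kappa=\kappa_t$ and $\phi(\xi)=-\sqrt\gamma\,\xi/(\xi+\kappa)$. The imaginary part of (1) gives $\int|\phi|^2dH=1$. Since $\phi$ is nowhere real on $[a,b]$, it follows that $\int\phi^2dH\ne1$. Define
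$$y=\boldsymbol\Sigma^{1/2}v,\qquad w=(1+\sqrt\gamma\,\ell^*)y,\qquad u=ty+\kappa w,\qquad u'=ty+\bar\kappa w .$$
The eigenvalue relation reads $\boldsymbol\Sigma w+\sqrt\gamma\,\boldsymbol\Sigma\ell w\approx ty$. Using it twice,
$$\phi(\boldsymbol\Sigma)u\approx-\sqrt\gamma\,\boldsymbol\Sigma w-\frac{\gamma\boldsymbol\Sigma^2}{\boldsymbol\Sigma+\kappa}\,\ell w\approx-\sqrt\gamma\,ty+\frac{\gamma\kappa\boldsymbol\Sigma}{\boldsymbol\Sigma+\kappa}\,\ell w .$$
Apply $\ell^*$, and use $\sqrt\gamma\,\ell^*y=w-y$ together with (11) and (1):
$$\ell^*\phi(\boldsymbol\Sigma)u\approx-t(w-y)+(\kappa+t)w=u .$$
Thus $V=\bar\phi(\boldsymbol\Sigma)\ell$ satisfies $V^*V\approx I$ and $V^*u\approx u$. Expanding $\|Vu-u\|^2$ gives $u\approx\bar\phi(\boldsymbol\Sigma)\ell u$. Since $\bar\kappa$ also solves (1), we likewise have $u'\approx\phi(\boldsymbol\Sigma)\ell u'$.

By (11), for continuous $h$,
$$\langle u,h(\boldsymbol\Sigma)u\rangle\approx\|u\|^2\int h|\phi|^2dH,\qquad\langle u,h(\boldsymbol\Sigma)u'\rangle\approx\langle u,u'\rangle\int h\phi^2dH,$$
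and the first relation holds for $u'$ as well. Taking $h=1$ in the second gives $\langle u,u'\rangle\approx0$, so all cross terms vanish. Because $t\ne0$ and $\kappa\ne\bar\kappa$, the vector $y$ is a fixed linear combination of $u$ and $u'$. Hence
$$\langle y,h(\boldsymbol\Sigma)y\rangle\approx\|y\|^2\int h|\phi|^2dH .$$
The ratio of the cases $h=\xi^{-2}$ and $h=\xi^{-1}$ proves the claim.

**Step 3: back to matrices.** There is $\Gamma<\infty$ such that, for both signs and all large $p$,
$$\Gamma(\mathbf S_p-t)^2\pm(\boldsymbol\Sigma_p^{-1}-c_t)+\delta/3\succeq0 .$$
Otherwise, letting $\Gamma$ and $p$ tend to infinity would produce unit vectors that contradict Step 2. By (S1), the same inequality holds w.h.p. for $(\Sigma,S)$ with $2\delta/3$ in place of $\delta/3$. Choose $J$ with $\Gamma|J|^2\le\delta/3$ and compress by $1_J(S)$. ∎

### B.3 The converse

The final step below follows the blowing-up method [1] in Marton's transport form [14]. The use of Lipschitz log-densities together with transport inequalities is as in [17].

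**Proposition B.4.** *Let $P_1$ be regular and let $\varepsilon>0$. There is $\eta>0$ such that, for every sequence of detectors and every $\alpha'<1$,*
$$\mathbb P\big[P_{FA}(A)\le\alpha',\ P_{MD}(A)<e^{-\varepsilon p}P_1^O(\mathcal T_\eta)\big]\to0 .$$

*Proof.* Fix a small $\delta\in(0,1)$, to be chosen in terms of $\varepsilon,a,b,\gamma$ and $\Lambda$.

**Step 1: bands.** By Lemma B.3 and compactness, we can choose finitely many disjoint nondegenerate intervals $I_j\subset\mathcal U$ with two properties. They cover $\mathcal U$ up to $\mu$-mass $\delta^2/4$, and each lies in one of the intervals given by that lemma. If $\gamma>1$, add $I_0=\{0\}$, which has length zero.

Put $\Pi_j=1_{I_j}(S)$. For suitable constants $c_j$, w.h.p. the true orientation belongs to
$$\Theta:=\Big\{O:\ \sum_j|I_j|\,\big\|\Pi_j(\Sigma_O^{-1}-c_jI)\Pi_j\big\|\le K\delta\Big\}.$$
Let $E_j=\operatorname{range}(\Pi_j)\cap\mathsf s^\perp$, $d_j=\dim E_j$ and $r_j^2=p\,\mu(I_j)$. Define
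$$\mathbb M:=\Big\{\sum_jx_j:\ x_j\in E_j,\ \|x_j\|=r_j\Big\},\qquad\mathbb M_\delta:=\{x:\operatorname{dist}(x,\mathbb M)<\delta\sqrt p\}.$$
For small $\delta$, the set $\mathbb M_\delta$ lies in the shell of Definition 1.1. We claim that, for small enough $\eta$, w.h.p.
$$\min_j\frac{d_j-2}{r_j^2}\ge\frac1{2b}\qquad\text{and}\qquad\mathcal T_\eta\subset\mathbb M_\delta .\tag{12}$$
The first part holds because $d_j/p\to F(I_j)>0$ and $\mu\le bF$.

For the second part, approximate each $1_{I_j}$ by continuous functions in Lemma B.1. This is possible because $\mu$ has no atoms in $\mathcal U$; for $I_0$, use the spectral gap at zero. Uniformly on $\mathcal T_\eta$, with errors that vanish as $\eta\to0$, the quantities
$$\|x\|^2/p,\qquad\|\Pi_jx\|^2/p,\qquad\mathsf s^T\Pi_jx/p$$
are then close to $\mu(\mathbb R)$, $\mu(I_j)$ and $0$, respectively. For the last one we use the bound $|\mathsf s^T(\Pi_j-f(S))x|\le\|\mathsf s\|\,\|(\Pi_j-f(S))x\|$.

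In the two-class case, Lemma A.2 and (5) give
$$\|\Pi_j\mathsf s\|^2/p\to\int_{I_j}\int\rho\,dH^t\,dF(t)>0,$$
because $H^t$ is equivalent to $H$. So the component of $\Pi_jx$ along $\Pi_j\mathsf s$ is small. The energy outside the bands is close to at most $\delta^2p/4$, and (12) follows.

**Step 2: approximate invariance.** Fix $X$ satisfying (12). The posterior law $\pi$ of $O$ has density proportional to $\exp\{-\frac n2\operatorname{tr}(S\Sigma_O^{-1})\}$ with respect to Haar measure.

Let $\mathcal G$ be the product of the orthogonal groups of the $E_j$, acting trivially on their complement. Its elements fix $\mathsf s$, commute with each $\Pi_j$, and preserve $\mathbb M_\delta$. By left multiplication they also preserve $\Theta$.

Let $q_i^O$ be the density of $P_i^O$ conditioned on $\mathbb M_\delta$. Then $q_i^{VO}(Vx)=q_i^O(x)$ for $V\in\mathcal G$. Put
$$\bar q_i(x):=\int_\Theta q_i^O(x)\,d\pi(O),\qquad i=0,1 .$$
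We claim that
$$\bar q_i(x)\le e^{Kn\delta}\,\bar q_i(Vx)\qquad\text{for all }x\in\mathbb M_\delta,\ V\in\mathcal G .\tag{13}$$

The components of $x$ and $Vx$ in $E_j$ have equal norms. So there is $R\in\mathcal G$ with $Rx=Vx$ that acts on each $E_j$ as a single hyperplane reflection or as the identity. Write
$$RSR-S=\sum_jD_j,\qquad D_j=R\,\Pi_jS\,R-\Pi_jS .$$
Each $D_j$ is supported on $\operatorname{range}(\Pi_j)$, has trace zero, and has rank at most two. Subtracting the midpoint of $I_j$ from $S$ shows that $\|D_j\|\le|I_j|$. Thus, for $O\in\Theta$,
$$\big|\operatorname{tr}(S\Sigma_{RO}^{-1})-\operatorname{tr}(S\Sigma_O^{-1})\big|=\Big|\sum_j\operatorname{tr}\big[D_j\,\Pi_j(\Sigma_O^{-1}-c_jI)\Pi_j\big]\Big|\le2K\delta .$$
The posterior densities at $O$ and $RO$ therefore differ by a factor of at most $e^{Kn\delta}$. The change of variables $O\mapsto RO$ in $\bar q_i(Rx)$ proves (13).

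**Step 3: transport.** Averaging (13) over $V$ bounds $\bar q_i$ by $e^{Kn\delta}$ times a $\mathcal G$-invariant density of mass at most one. The nearest-point projection onto $\mathbb M$ is defined almost everywhere and commutes with $\mathcal G$, and $\mathcal G$ acts transitively on $\mathbb M$. So the image of $\bar q_i$ under this projection is at most $e^{Kn\delta}\sigma$, where $\sigma$ is the uniform law on $\mathbb M$.

Fix $\beta\in(0,1)$, and let $Q$ be any probability density with $Q\le\beta^{-2}\bar q_i$ for $i=0$ or $i=1$. By (6) and (12), for large $p$,
$$W_1(Q,\sigma)\le\delta\sqrt p+\sqrt{4b\,(Kn\delta+2\log(1/\beta))}\le C_1\sqrt{\delta p},\tag{14}$$
where $C_1$ depends only on $b$ and $\gamma$.

**Step 4: the orientations on which $A$ succeeds.** Given $X$, the region $A$ is fixed. Identifying densities with their measures, let
$$\Theta_A:=\{O\in\Theta:\ q_0^O(A)\ge\beta,\ q_1^O(A)\le e^{-\varepsilon p}\}.$$
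Suppose that $\pi(\Theta_A)\ge\beta$. Set
$$Q_i=\frac1{\pi(\Theta_A)}\int_{\Theta_A}q_i^O\,d\pi(O),\qquad Q_0'=Q_0(\,\cdot\mid A).$$
Then (14) applies to both $Q_0'$ and $Q_1$.

A Lipschitz bound on log-densities is preserved by normalization and by mixing. Hence $\psi=\log(Q_0/Q_1)$ is $C_2\sqrt p$-Lipschitz on $\mathbb M_\delta$, with $C_2=\Lambda+\sqrt{2b}/a$. Since $\int\psi\,dQ_1=-\mathrm{KL}(Q_1\|Q_0)\le0$, we obtain
$$\int\psi\,dQ_0'\le C_2\sqrt p\;W_1(Q_0',Q_1)\le2C_1C_2\sqrt\delta\,p .$$
Jensen's inequality now gives
$$e^{-\varepsilon p}\ge Q_1(A)=Q_0(A)\int e^{-\psi}dQ_0'\ge\beta\,e^{-2C_1C_2\sqrt\delta\,p}.$$
Choose $\delta$ so that $2C_1C_2\sqrt\delta<\varepsilon$. This choice does not depend on $\beta$, and it makes the last inequality false for large $p$. Thus $\pi(\Theta_A)<\beta$ for all large $p$ and every $X$ satisfying (12).

Finally, take $\beta<(1-\alpha')/2$. W.h.p., (12) holds, $O\in\Theta$, and $P_0^O(\mathbb M_\delta)\ge1-\beta$ by Lemma B.1. On this event, the event in the proposition implies $O\in\Theta_A$. Its probability is therefore at most $\beta+o(1)$. Let $\beta\to0$. ∎

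**Proof of Theorem 2.1.** Condition on $y_0,\hat s,\hat\Sigma$. The scores of $y_1,\dots,y_{n_*}$ and of a null test point are then i.i.d. Exchangeability gives $\mathbb EP_{FA}\le\alpha$, and the Dvoretzky–Kiefer–Wolfowitz inequality gives $P_{FA}\le\alpha+O_{\mathbb P}(n_*^{-1/2})$. Part 2 follows from Proposition B.4, applied with $\varepsilon/2$, and Lemma B.2. ∎

## C Missing proofs of Sections 3 and 4

### C.1 A duality identity

Let $\mathfrak A$ be the norm closure of the real polynomials in $\boldsymbol\Sigma$ and $\mathbf S$, and let $\mathfrak A_{++}$ be the set of its positive invertible elements. Let $\mathfrak H$ be the completion of $\mathfrak A$ for the real inner product $\langle Y,Z\rangle=\tau(Y^*Z)$. The algebra acts on $\mathfrak H$ by left multiplication, and $\mathbf s:=\sqrt\rho(\boldsymbol\Sigma)\in\mathfrak H$. Lemma A.2 says that $\frac1ps^TYs\to\langle\mathbf s,Y\mathbf s\rangle$.

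A pair $(m,\mathbf C)\in\mathfrak H\times\mathfrak A_{++}$ plays the role of a Gaussian law with mean $m$ and covariance $\mathbf C$. Its divergence from $P_1$ and its deviations from the null moments are
$$D(m,\mathbf C)=\tfrac12\langle m-\mathbf s,\boldsymbol\Sigma^{-1}(m-\mathbf s)\rangle+\tfrac12\tau\big[\boldsymbol\Sigma^{-1}\mathbf C-1-\log\mathbf C+\log\boldsymbol\Sigma\big],$$
$$e_1(f)=\tau[f(\mathbf S)(\mathbf C-\boldsymbol\Sigma)]+\langle m,f(\mathbf S)m\rangle,\qquad e_2(g)=\langle g(\mathbf S)\mathbf s,m\rangle .$$
For admissible $(f,g)$, put $m_*=\mathbf B_f^{-1}\mathbf B_{-g}\mathbf s$. Completing the square gives
$$\begin{aligned}D+\tfrac12e_1(f)+e_2(g)={}&\tfrac12\mathsf{SNR}-\mathcal L(f,g)+\tfrac12\langle m-m_*,\mathbf B_f(m-m_*)\rangle\\&+\tfrac12\tau\big[\mathbf B_f\mathbf C-1-\log\mathbf B_f-\log\mathbf C\big].\end{aligned}\tag{15}$$
The last term is a limit of normalized Gaussian divergences. So the last two terms are nonnegative, and both vanish at $(m_*,\mathbf B_f^{-1})$.

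### C.2 Rate in the large-deviation sense

The Gärtner–Ellis lower bound can fail for quadratic forms, because the limiting log-moment generating function need not be steep. The next lemma replaces it.

**Lemma C.1.** *Let $f_1,\dots,f_k$ be continuous and let $\varepsilon>0$. There are $m\in\mathfrak A\mathbf s$ and $\mathbf C\in\mathfrak A_{++}$ with $D(m,\mathbf C)\le R^*_\gamma+\varepsilon$ and $|e_1(f_i)|\le\varepsilon$ for all $i$. In the two-class case we may also require $|e_2(f_i)|\le\varepsilon$.*

*Proof.* Let $e(m,\mathbf C)$ be the finite vector of the constrained quantities. Let $\mathcal E$ be the closure of
$$\{(e(m,\mathbf C),r):\ m\in\mathfrak A\mathbf s,\ \mathbf C\in\mathfrak A_{++},\ r\ge D(m,\mathbf C)\}.$$

We first show that $\mathcal E$ is convex. Given two pairs $(m,\mathbf C)$ and $(m',\mathbf C')$, let $Z\in\mathfrak A$ tend to $(m-m')/2$ in $\mathfrak H$, and put
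$$\bar m=\tfrac12(m+m'),\qquad\bar{\mathbf C}=\tfrac12(\mathbf C+\mathbf C')+ZZ^* .$$
For self-adjoint $Y\in\mathfrak A$, the parallelogram law shows that $\tau(Y\bar{\mathbf C})+\langle\bar m,Y\bar m\rangle$ tends to the average of its values at the two pairs. Terms linear in $m$ average exactly. Also $\tau\log\bar{\mathbf C}\ge\frac12(\tau\log\mathbf C+\tau\log\mathbf C')$, by operator monotonicity and concavity of the logarithm. So $\mathcal E$ is midpoint convex, and being closed it is convex.

Thus $\mathcal E$ is the epigraph of a proper, nonnegative, lower semicontinuous convex function. It suffices to show that its value at $0$ is at most $R^*_\gamma$.

Suppose not. Then the function has an affine minorant whose value $R'$ at $0$ exceeds $R^*_\gamma$. This gives $f,g$ in the span of the $f_i$, with $g=0$ in the one-class case, such that
$$D+\tfrac12e_1(f)+e_2(g)\ge R'\quad\text{on }\mathfrak A\mathbf s\times\mathfrak A_{++}.\tag{16}$$
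Let $Z$ be the negative part of $\mathbf B_f$. Along $\mathbf C=1+uZ$ with $u\to\infty$, the left side of (16) is at most a constant minus $u\,\tau(Z^2)/2$. Faithfulness of $\tau$ forces $Z=0$. Hence $(f+\delta,g)$ is admissible for every $\delta>0$.

Replacing $f$ by $f+\delta$ lowers the left side of (16) by at most $\delta b/2$. Evaluating at the minimizer in (15), which lies in $\mathfrak A\mathbf s\times\mathfrak A_{++}$, gives
$$R^*_\gamma\ge\tfrac12\mathsf{SNR}-\mathcal L(f+\delta,g)\ge R'-\delta b/2 .$$
For small $\delta$ this is a contradiction. ∎

**Proof of Theorem 3.1.** *Upper bound on the miss probability.* Fix admissible $(f,g)$ and $\varepsilon>0$, and write $B_f=\Sigma^{-1}+f(S)$. By (S2), w.h.p. this matrix is uniformly positive definite. By Lemma B.1, for small $\eta$,
$$T(x):=\tfrac12x^Tf(S)x+s^Tg(S)x\le\tfrac p2\,\tau[\boldsymbol\Sigma f(\mathbf S)]+\varepsilon p\qquad\text{on }\mathcal T_\eta .$$
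Gaussian integration gives
$$\int e^{-T}dP_1=\det(\Sigma B_f)^{-1/2}\exp\Big\{-\tfrac12s^T\Sigma^{-1}s+\tfrac12s^TB_{-g}B_f^{-1}B_{-g}s\Big\}.\tag{17}$$
Markov's inequality and the limits of Appendix A.2 yield
$$\tfrac1p\log P_1(\mathcal T_\eta)\le-\tfrac12\mathsf{SNR}+\mathcal L(f,g)+\varepsilon+o_{\mathbb P}(1).$$
Apply Lemma B.2 and optimize over $f$, $g$ and $\varepsilon$. This gives $-\frac1p\log P_{MD}(A_*)\ge R^*_\gamma-o_{\mathbb P}(1)$.

*Lower bound on the miss probability.* Fix $\eta>0$. Apply Lemma C.1 to the functions from part 2 of Lemma B.1, with $\varepsilon$ as small as we wish. By norm continuity, we may assume that $m=Y\mathbf s$ and that $Y$ and $\mathbf C$ are polynomials, with $\mathbf C$ self-adjoint.

Evaluate these polynomials at $(\Sigma,S)$ to obtain matrices $\hat Y$ and $\hat C$. By (S2), the law $Q=\mathcal N(\hat Ys,\hat C)$ is w.h.p. well defined. Appendix A.2 and Chebyshev's inequality give
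$$Q(\mathcal T_\eta)\to1,\qquad\tfrac1p\mathrm{KL}(Q\|P_1)\to D(m,\mathbf C).$$
The data-processing inequality implies
$$-\log P_1(\mathcal T_\eta)\le\frac{\mathrm{KL}(Q\|P_1)+\log2}{Q(\mathcal T_\eta)}.$$
Since $\varepsilon$ is arbitrary, $-\frac1p\log P_1(\mathcal T_\eta)\le R^*_\gamma+o_{\mathbb P}(1)$ for every $\eta>0$. Proposition B.4 now gives the bound for all detectors. It applies to $A_*$ by part 1 of Theorem 2.1, which proves the convergence.

*Monotonicity.* If $\gamma<\gamma'$, discard samples and use the detector $A_*$ for the ratio $\gamma'$. It has rate $R^*_{\gamma'}$, so the converse gives $R^*_{\gamma'}\le R^*_\gamma$. ∎

### C.3 The cost of learning

**Proof of Theorem 3.2.** By (5) and the trace property, for $h_1,h_2\in L^2(H)$ and bounded Borel $f$,
$$\langle h_1(\boldsymbol\Sigma),f(\mathbf S)h_2(\boldsymbol\Sigma)\rangle=\int f(t)\int h_1h_2\,dH^t\,dF(t).\tag{18}$$
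Let $g_*(t)\in[0,1/a]$ be the minimizer in the definition of $\mathfrak v(t)$.

*Upper bounds.* For $f>0$, we have $\tau\log\mathbf B_f\ge-\tau\log\boldsymbol\Sigma$ and $\mathbf B_f^{-1}\preceq f(\mathbf S)^{-1}$. With (18), this gives
$$\mathcal L(f,g)\le\frac12\int\Big(\mathfrak d(t)f(t)+\frac1{f(t)}\int(\xi^{-1}-g(t))^2\rho\,dH^t\Big)dF(t).$$
Let $g$ approximate $g_*$, and let $f$ approximate the truncation of $\sqrt{\mathfrak v/\mathfrak d}$ to $[1/k,k]$. Use continuous functions that converge $F$-almost everywhere and obey the same bounds. Then let $k\to\infty$. Dominated convergence gives $L_\gamma\le\mathsf c_\gamma$. By Cauchy–Schwarz,
$$\mathsf c_\gamma^2\le b\int\xi^{-2}\rho\,dH\le(b/a)\,\mathsf{SNR}.$$

*Lower bound.* In the two-class case with $\rho\,dH$ a point mass, $\mathfrak v=0$, so $\mathsf c_\gamma=L_\gamma=0$ and (4) holds. In all other cases $\mathfrak v>0$ holds $F$-almost everywhere, since $H^t$ is equivalent to $H$.

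Put $r=(\boldsymbol\Sigma^{-1}-g_*(\mathbf S))\mathbf s$. By (18), the spectral measure of $\mathbf S$ in the vector $r$ is $\mathfrak v\,dF$. In the two-class case, the cross spectral measure of $r$ and $\mathbf s$ vanishes by the choice of $g_*$. Define
$$m=\vartheta\,\sqrt{\mathfrak d/\mathfrak v}\,(\mathbf S)\,r,\qquad\mathbf C=(1-\vartheta^2)\boldsymbol\Sigma .$$
The spectral measure of $m$ is $\vartheta^2\mu$. Hence $m\in\mathfrak H$, and $e_1(f)=e_2(g)=0$ for all admissible $(f,g)$. Moreover,
$$\langle\boldsymbol\Sigma^{-1}\mathbf s,m\rangle=\langle r,m\rangle=\vartheta\,\mathsf c_\gamma,\qquad\langle m,\boldsymbol\Sigma^{-1}m\rangle\le\vartheta^2b/a .$$
By (15),
$$\mathcal L(f,g)\ge\tfrac12\mathsf{SNR}-D(m,\mathbf C)\ge\vartheta\,\mathsf c_\gamma-\frac{\vartheta^2b}{2a}+\frac{\vartheta^2+\log(1-\vartheta^2)}2 .$$
This proves (4). Small $\vartheta$ shows that $L_\gamma>0$ whenever $\mathsf c_\gamma>0$. For $\vartheta=\mathsf c_\gamma/(1+\mathsf c_\gamma)$, we have $\vartheta\mathsf c_\gamma\ge\mathsf c_\gamma-1$ and $1-\vartheta^2\ge1/(1+\mathsf c_\gamma)$, which gives the logarithmic bound. ∎

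### C.4 Linear detectors

**Proof of Theorem 4.1.** Let $w=w(X)$ be the unit normal of the half-space, and write $\Sigma$ for $\Sigma_O$. Put
$$\hat d^2=\frac{(w^Ts)^2}{w^T\Sigma w},\qquad u=\frac{w^Ts}{w^T\Sigma w}=O(\sqrt p).$$
The Gaussian tail formula shows that $P_{FA}\le\alpha'$ implies $-\log P_{MD}\le\hat d^2/2+O(\sqrt p)$. It therefore suffices to bound from below
$$\hat L:=\frac{s^T\Sigma^{-1}s-\hat d^2}{2p}=\frac1{2p}(\Sigma^{-1}s-uw)^T\Sigma\,(\Sigma^{-1}s-uw).$$

Consider the new detector
$$A'=\{x:\ |w^Tx|\le p^{1/4},\ \|x\|^2\le\operatorname{tr}\Sigma+p^{3/4}\}.$$
Its false-alarm probability tends to zero. It is a function of $X$, so it is also a detector for the problem with signal $\zeta s$, for any $\zeta>0$. That problem has the same law of $(O,X)$.

Fix $c\ge0$. On $A'$ we have $\frac c2\|x\|^2+\zeta u\,w^Tx\le\frac c2\operatorname{tr}\Sigma+O(p^{3/4})$. Apply Markov's inequality and Gaussian integration as in (17). Since $(\Sigma^{-1}+cI)^{-1}\preceq\Sigma/(1+ca)$ and $z-\log(1+z)\le z^2/2$ for $z\ge0$, the miss probability for the signal $\zeta s$ satisfies
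$$\frac1p\log P_{MD}(A')\le-\frac{\zeta^2}2\mathsf{SNR}+\frac{c^2b^2}4+\frac{\zeta^2\hat L}{1+ca}+o(1).$$
Let $L_\gamma(\zeta)$ denote the cost (3) for the signal $\zeta s$. Theorem 3.1 then gives
$$\hat L\ge\frac{1+ca}{\zeta^2}\Big(L_\gamma(\zeta)-\frac{c^2b^2}4\Big)-o_{\mathbb P}(1).$$
Define $L_\gamma^{\rm lin}$ as the supremum of the deterministic term over $c\ge0$ and $\zeta>0$. Then $\hat L\ge L_\gamma^{\rm lin}-o_{\mathbb P}(1)$.

By Theorem 3.2, $L_\gamma>0$. Taking $\zeta=1$ and a small $c>0$ therefore gives $L_\gamma^{\rm lin}>L_\gamma$.

Finally, apply (4) to the signal $\zeta s$ with $\vartheta=\zeta\mathsf c_\gamma a/b$. This gives $L_\gamma(\zeta)\ge\frac a{2b}\zeta^2\mathsf c_\gamma^2-O(\zeta^4)$ as $\zeta\to0$. Taking $c=0$ and letting $\zeta\to0$ yields $L_\gamma^{\rm lin}\ge\frac a{2b}\mathsf c_\gamma^2$. ∎
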